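# The Exact Cost of Byzantine-Robust Distributed Learning without Local Strong Convexity

Claude

*Autonomous unpublished manuscript*

Abstract— **Regularization-based methods resist Byzantine clients at polynomial cost when every regular client has a strongly convex loss. We determine the cost when strong convexity holds only for groups of $k$ out of $n$ clients, with $q$ clients Byzantine. Even for noiseless least squares with polynomial condition number, recovering the model is NP-hard under randomized reductions, however small the constants $q/n$ and $k/n$ are. Thus redundancy, which is known to make exact Byzantine tolerance possible, does not make it tractable. Under the randomized strong exponential time hypothesis we also find the exact exponent. Guessing a group of regular clients takes $\binom nk/\binom{n-q}k$ trials, and no algorithm that is polynomial in the remaining parameters has a smaller exponent.**

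## I. Introduction

In distributed learning, a server fits a model to data held by $n$ clients, of which $q$ may be Byzantine and send arbitrary messages. How many attackers an efficient algorithm can withstand depends on how the curvature of the objective is shared among the clients.

One line of defense is robust aggregation of gradients [2]. If only the average loss is strongly convex, with condition number $\kappa$, its general guarantees cover a Byzantine fraction of order $1/\kappa$ [3], [4]. A second line penalizes the disagreement between local models and the server's model [5]. Zhu et al. [1] extended this approach to random participation with variance reduction. They prove linear convergence for any proportion of attackers, to a ball whose radius is proportional to the penalty weight. That weight only has to dominate the regular gradients at the optimum. However, their analysis needs each regular client's loss to be strongly convex, as does the recent penalty method [6]. This excludes, for example, an unregularized client with fewer samples than parameters.

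The natural weakening is redundancy: no single client determines the model, but every large enough group does. Gupta and Vaidya [7] proved that exact Byzantine tolerance is possible precisely when all groups of $n-2q$ regular clients have the same minimizers; see [8] for an approximate version. Sparse observability plays the same role in secure state estimation [9]. The general algorithms under these conditions enumerate subsets of clients, while the efficient gradient filter of [7] again needs a Byzantine fraction of order $1/\kappa$. This leaves open whether a better penalty, or any other method, is efficient under redundancy alone.

The hardness results known to us do not answer this question. Fitting linear equations with outliers is NP-hard [11], [12], and so is secure state estimation [10], but those reductions do not guarantee redundancy. In coding terms, redundancy places the errors within half the minimum distance. The NP-hardness result of Dumer et al. [13] starts above that radius, and the tight exponential bounds of [14] are for decoding without such a promise. For the related problem of sparse regression, [15] obtains hardness from lattice assumptions.

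**Our contributions.** We answer the question in the negative, with a lower bound that matches a classical algorithm.

- Recovery is NP-hard even if only 1% of the clients are Byzantine, every 1% of the clients determine the model with polynomial conditioning, and each client holds one noiseless linear sample. Any positive constants can replace 1% (Theorem 2).
- Under the strong exponential time hypothesis, the subset sampling of Prange [16] and RANSAC [17] has the optimal exponent for all fixed $q/n$ and $k/n$ (Theorem 3). For instance, under the redundancy condition of [7] with $q=n/5$, the cost grows as $(5/4)^n$.

Our reductions use the linearization of Sherali and Adams [19] and the isolation lemma [22]. The idea of forcing a linearized solution to have low rank, so that it encodes a true solution, appears in [20], [21]. The new element is a construction in which every group of $k$ clients makes the linearization exact and well conditioned, with no loss in the exponent.

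## II. Problem Formulation and Algorithm Design

Let $\mathcal R$ be the unknown set of $n-q$ regular clients, and let $f_i:\mathbb R^d\to\mathbb R$ be the loss of client $i$. The target and the heterogeneity at the target are

$$x^*=\arg\min_x\sum_{i\in\mathcal R}f_i(x),\qquad \lambda=\max_{i\in\mathcal R}\|\nabla f_i(x^*)\|. \tag{1}$$

As in [1], a regular client is active in each round with probability $\gamma$, independently of the past. A *group* is a set $\mathcal S$ of $k\le n-q$ clients, and $f_{\mathcal S}=\frac1k\sum_{i\in\mathcal S}f_i$.

A uniformly random group lies in $\mathcal R$ with probability $1/C$, where

$$C=\binom nk\Big/\binom{n-q}k=\prod_{j=0}^{q-1}\frac{n-j}{n-j-k}. \tag{2}$$

If $q=\lfloor an\rfloor$ and $k=\lfloor bn\rfloor$ for constants $a,b>0$ with $a+b<1$, then $C=e^{nE(a,b)+o(n)}$, where

$$E(a,b)=\int_{1-a}^{1}\ln\frac{\theta}{\theta-b}\,d\theta. \tag{3}$$

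Algorithm 1 adapts subset sampling [16], [17] to this setting. It is the benchmark for our lower bound.

---

**Algorithm 1** Group sampling

**Input:** initial model $x^0$, step size $1/L$, step count $T$, confidence parameter $\delta$.

**Regular client $i$:** when active, returns $\nabla f_i$ at the points requested.

**Central server:**

1. Draws $N=\lceil C\ln(1/\delta)\rceil$ independent uniform groups.
2. For all groups in parallel, takes $T$ gradient steps from $x^0$, using the average of the gradients reported by the group. The end points are the *candidates*.
3. Requests all $n$ gradients at every candidate, and scores each candidate by the $(n-q)$-th smallest reported norm.
4. Returns a candidate $\hat x$ of minimum score.

Each of the $T+1$ exchanges lasts $\lceil\gamma^{-1}\ln(n(T+1)/\delta)\rceil$ rounds. Missing reports are replaced by zero.

---

## III. Complexity Analysis

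We work under the following assumptions and write $\kappa=L/\mu$.

**Assumption 1.** *For $i\in\mathcal R$, the loss $f_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2** (Group strong convexity)**.** *For every group $\mathcal S\subseteq\mathcal R$, the function $f_{\mathcal S}$ is $\mu$-strongly convex.*

**Remark 1.** *The case $k=1$ is the assumption that [1] places on the clients. When $\lambda=0$, any $k\le n-2q$ implies the redundancy condition of [7].*

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 requests at most $N(kT+n)$ gradients. With probability at least $1-2\delta$, some candidate is within*

$$\Delta=(1-1/\kappa)^T\|x^0-x^*\|+\lambda/\mu \tag{4}$$

*of $x^*$, and if $2q+k\le n$, then also $\|\hat x-x^*\|\le\kappa\Delta+2\lambda/\mu$.*

*Proof.* See Appendix I. □

Our lower bounds hold in a setting that is very favorable to the learner. There is no heterogeneity, the server sees all the data, and the attackers only corrupt their own labels.

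**Definition 1.** *Fix rational $a,b>0$ with $a+b<1$. An $(a,b)$-instance of size $M$ has $q=\lfloor an\rfloor$, $k=\lfloor bn\rfloor$ and losses*

$$f_i(x)=\tfrac1{2J}\|A_ix-y_i\|^2,\qquad A_i\in\mathbb Z^{J\times d},\quad y_i\in\mathbb Z^J,$$

*subject to three conditions.*

1. *The numbers $n,d,J$ and the magnitudes of all entries are at most $M$.*
2. *Assumptions 1 and 2 hold with $L=M$ and $\mu=1/M$ for all clients and all groups, including those with Byzantine members.*
3. *There is $x^*\in\{0,1\}^d$ with $A_ix^*=y_i$ for all $i\in\mathcal R$.*

*An algorithm solves the instance if, given $M$ and all the data, it outputs with probability at least $2/3$ a list containing a point at distance less than $1/2$ from $x^*$.*

By Theorem 1, group sampling solves these instances in time $C\cdot M^{O(1)}$. If $2a+b\le1$, it does so with a single output.

**Theorem 2.** *Unless $\mathrm{NP}=\mathrm{RP}$, there is no pair $(a,b)$ for which $(a,b)$-instances can be solved in randomized time $M^{O(1)}$. This remains true for $J=1$.*

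*Proof.* See Appendices II and III. □

The exact exponent requires the randomized form of the strong exponential time hypothesis [18].

**Assumption 3** (SETH)**.** *For every $\epsilon>0$ there is a clause width $w$ such that no bounded-error algorithm decides $w$-SAT on $m$ variables in time $O(2^{(1-\epsilon)m})$.*

**Theorem 3.** *Under Assumption 3, for every pair $(a,b)$ and every $\epsilon>0$, no randomized algorithm solves $(a,b)$-instances in time*

$$e^{(E(a,b)-\epsilon)n}\,M^{O(1)}.$$

*Hence the exponent of Algorithm 1 is optimal.*

*Proof.* See Appendices II and IV. □

**Remark 2.** *One machine can simulate a distributed protocol, so both bounds apply to the total work of the server and the clients, even with $\gamma=1$. Since $\lambda=0$ in our instances, they exclude every method that converges linearly, at polynomial cost, to a ball whose radius is any finite multiple of $\lambda$. A guarantee of the kind proved in [1] therefore cannot extend from $k=1$ to $k=\lfloor bn\rfloor$, whatever penalty, added regularizer or variance reduction is used.*

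**Remark 3.** *For $k=n-2q$, (2) equals $\binom nq/\binom{2q}q$, and $E(1/5,3/5)=\ln(5/4)$. In coding terms, the real code $x\mapsto(A_ix)_{i\le n}$ has minimum distance above $(1-b)n$. Theorem 2 thus gives hardness of decoding at an arbitrarily small constant fraction of the minimum distance.*

**Remark 4.** *Both bounds are worst-case. In Theorem 2, $d$ and $\kappa$ are polynomial in $n$. In Theorem 3 they are at most $e^{\epsilon' n}$ for an arbitrarily small $\epsilon'>0$, so that theorem does not exclude faster methods in low dimension.*

Both proofs follow the same plan. All clients share a linearized system of Boolean equations, and each client also *vetoes* some variables by asserting that they are zero. The clients whose vetoes contradict the unknown solution are the Byzantine ones, so the reduction need not know who they are. Any group vetoes all but a few variables. Random linear equations reduce these to a constant number of free ones, and the linearization then becomes exact.

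## IV. Conclusions

Strong convexity of each client is a computational resource that redundancy cannot replace. With group strong convexity alone, exact Byzantine tolerance is NP-hard, and under SETH its exponent is that of guessing a regular group. It remains open to find the weakest natural conditions on the data under which penalty methods stay efficient.

## Appendix I: Proof of Theorem 1

With probability at least $1-\delta$, every regular client replies in every exchange. With probability at least $1-(1-1/C)^N\ge1-\delta$, some sampled group $\mathcal S$ lies in $\mathcal R$. Assume both events.

The map $x\mapsto x-\nabla f_{\mathcal S}(x)/L$ is a $(1-1/\kappa)$-contraction, and it moves $x^*$ by at most $\lambda/L$. Summing the geometric series gives (4). The candidate of $\mathcal S$ therefore has score at most $\lambda+L\Delta$, and so does $\hat x$.

If $2q+k\le n$, the $n-q$ smallest reports at $\hat x$ include those of a group $\mathcal S'\subseteq\mathcal R$. Then

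$$\mu\|\hat x-x^*\|\le\|\nabla f_{\mathcal S'}(\hat x)\|+\|\nabla f_{\mathcal S'}(x^*)\|\le L\Delta+2\lambda. \qquad\square$$

## Appendix II: From Boolean Equations to Client Data

**Leveled systems.** Consider Boolean variables $z_v$, $v\in\Omega$, partitioned into ordered *levels* $\Omega_1,\dots,\Omega_h$. Polynomials are always reduced by $z_v^2=z_v$. We write $\deg_sP$ for the degree of $P$ in level $s$, and $\|P\|_1$ for the sum of the magnitudes of its coefficients. The result of substituting a partial assignment $\zeta$ is $P|_\zeta$.

A *system* $\mathcal P$ is a set of integer polynomials, read as equations $P=0$, with degree at most $w$ in each level, where $w\ge2$. A *solution* is a Boolean solution. A parameter $\Gamma\ge2$ bounds $n$, $|\Omega|$, $|\mathcal P|$ and every $\|P\|_1$. An equation is *linear at level $s$* if it has degree at most one in level $s$ and involves no later level.

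**Definition 2.** *The system $\mathcal P$ is $K$-determined if the following holds for every level $s$ and every Boolean assignment $\zeta$ of the earlier levels that satisfies the equations involving only those levels. There is a set $F\subseteq\Omega_s$ with $|F|\le K$ such that every $v\in\Omega_s$ admits an identity*

$$z_v=\phi_v(z_F)+\sum_Pc_P\,P|_\zeta,\qquad \|\phi_v\|_1+\sum_P|c_P|\le\Gamma. \tag{5}$$

*Here $\phi_v$ is affine, and $P$ ranges over the equations that are linear at level $s$. For $v\in F$ we take $\phi_v=z_v$.*

In this appendix, constants in exponents depend only on $h$, $K$ and $w$.

**Linearization.** Put $t=K+w$. Let $\mathcal G$ be the set of monomials of degree at most $t$ in each level, including the constant $1$. The *rows* of $\mathcal P$ are the products $PG$ with $P\in\mathcal P$, $G\in\mathcal G$ and $\deg_sP+\deg_sG\le t$ for all $s$.

Introduce a real unknown $x_G$ for each $G\in\mathcal G$. Each row becomes a homogeneous linear equation, and we add the equation $x_1=1$. Denote the resulting linear system by $A(\mathcal P)x=y(\mathcal P)$. Its dimensions and entries are at most $\Gamma^{O(1)}$. Every solution $z$ of $\mathcal P$ yields the solution $x=(G(z))_{G\in\mathcal G}$.

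**Lemma 1.** *If $\mathcal P$ is $K$-determined and has at most one solution, then $\|A(\mathcal P)x\|\ge\Gamma^{-O(1)}\|x\|$ for all $x$.*

*Proof.* Write $Q\equiv Q'$ if $Q-Q'$ is a combination of rows whose coefficients have total magnitude $\Gamma^{O(1)}$. The argument has a bounded number of stages, and each multiplies this magnitude by at most $\Gamma^{O(1)}$.

For $s=0,\dots,h$ we construct a set $Z_s$ of at most $2^{Ks}$ Boolean assignments of the first $s$ levels. Each $\zeta\in Z_s$ comes with a polynomial $\chi_\zeta$ in those levels, of degree at most $K$ in each and with $\|\chi_\zeta\|_1\le2^{Ks}$. We require $\chi_\zeta(\zeta')=\mathbf 1[\zeta=\zeta']$ on $Z_s$, and

$$Q\equiv\sum_{\zeta\in Z_s}\chi_\zeta\,Q|_\zeta\qquad\text{for all }Q\in\mathcal G. \tag{6}$$

For $s=0$, take the empty assignment and $\chi=1$. Now suppose that (6) holds for $s$.

*Removing inconsistent assignments.* Let $P\in\mathcal P$, and let $G$ be a monomial in the levels after $s$ with $\deg_jP+\deg_jG\le t$ for $j>s$. Since $t=K+w$, the polynomial $\chi_\zeta PG$ is a combination of rows. Applying (6) to its monomials gives

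$$\chi_\zeta\,P|_\zeta\,G\equiv0. \tag{7}$$

Suppose $\zeta$ violates an equation $P$ that involves only the first $s$ levels. Then $P|_\zeta$ is a nonzero integer, so $\chi_\zeta G\equiv0$ for every $G\in\mathcal G$ in the later levels. We may therefore delete all such $\zeta$ from $Z_s$ and keep (6).

*Passing to the next level.* Let $s<h$. Fix a remaining $\zeta$, and take $F$ and $\phi_v$ from Definition 2 for level $s+1$. Let $G'\in\mathcal G$ involve only the levels after $s+1$. By (5) and (7),

$$\chi_\zeta\,(z_v-\phi_v)\,W\,G'\equiv0 \tag{8}$$

for every polynomial $W$ in level $s+1$ with degree at most $t-1$ and $\|W\|_1\le\Gamma^{O(1)}$.

For $\omega\in\{0,1\}^F$, let $\mathbf 1_\omega$ be the indicator polynomial of $z_F=\omega$. Let $D\subseteq\Omega_{s+1}$ with $|D|\le t$. Replacing one factor at a time by means of (8) gives

$$\chi_\zeta\Big(\prod_{v\in D}z_v\Big)G'\equiv\chi_\zeta\Big(\prod_{v\in D}\phi_v\Big)G'=\sum_\omega\Big(\prod_{v\in D}\phi_v(\omega)\Big)\chi_\zeta\mathbf 1_\omega G'. \tag{9}$$

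Next apply (8) with $W=\mathbf 1_\omega(z_v+\phi_v-1)$, whose degree is at most $K+1\le t-1$. Since $(z_v-\phi_v)(z_v+\phi_v-1)=\phi_v(1-\phi_v)$, we obtain

$$\phi_v(\omega)\big(1-\phi_v(\omega)\big)\,\chi_\zeta\mathbf 1_\omega G'\equiv0.$$

Let $\bar\omega_v\in\{0,1\}$ be nearest to $\phi_v(\omega)$. One of the two scalar factors is $\pm(\phi_v(\omega)-\bar\omega_v)$, and the other has magnitude at least $1/2$. Dividing by the latter gives

$$(\phi_v(\omega)-\bar\omega_v)\,\chi_\zeta\mathbf 1_\omega G'\equiv0.$$

Hence each $\phi_v(\omega)$ in (9) may be replaced by $\bar\omega_v$. This proves (6) for $s+1$, with assignments $(\zeta,\bar\omega)$ and polynomials $\chi_\zeta\mathbf 1_\omega$. The indicator property persists because $\bar\omega$ agrees with $\omega$ on $F$.

*Conclusion.* After the deletion step for $s=h$, the set $Z_h$ consists of solutions. If it is empty, (6) gives $Q\equiv0$ for all $Q\in\mathcal G$. Otherwise $Z_h=\{\zeta\}$, and (6) gives $1\equiv\chi_\zeta$ and hence $Q\equiv Q(\zeta)$.

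In both cases, every coordinate $x_Q$ is a combination of the entries of $A(\mathcal P)x$, one of which is $x_1$, with coefficients of total magnitude $\Gamma^{O(1)}$. Since $|\mathcal G|\le\Gamma^{O(1)}$, the lemma follows. □

The next lemma supplies the identities (5).

**Lemma 2.** *Let $H$ have $2u$ rows and columns indexed by $V$. Let its entries be independent, each uniform on some set of $R$ consecutive integers, where $R^K\ge(|V|+1)^2$. With probability at least $1-1/|V|$, the following holds for every $U\subseteq V$ with $|U|\le u$ and every vector $\sigma$.*

*The equations $Hz=\sigma$ and $z_v=0$ for $v\notin U$ yield identities (5) for all $v\in V$, with $|F|\le K$. Their coefficients are bounded by a fixed polynomial in $u$, $|V|$ and the largest magnitude of an entry of $H$ or $\sigma$.*

*Proof.* Call a point *near* a subspace if its distance from it is less than $1/(4u)$. We first show that a column is near a fixed subspace $W$ of dimension $r\le u$ with probability at most $R^{-u}$.

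In a basis matrix of $W$, choose $r$ rows whose determinant has maximum magnitude. By Cramer's rule, every coordinate of a vector in $W$ is a combination of these $r$ coordinates with coefficients in $[-1,1]$. Suppose two integer points near $W$ agree on the chosen coordinates. Then they differ by less than $(r+1)/(2u)\le1$ in every coordinate, so they are equal. Thus at most $R^r$ of the $R^{2u}$ possible columns are near $W$.

Given $U$, repeatedly remove a column that is near the span of the other remaining columns. Suppose that $K$ removals occur, and list $U$ with the removed columns first, in order. There are at most $(|V|+1)^u$ such lists over all $U$. For a fixed list, revealing the columns from last to first bounds the probability by $R^{-uK}$. So, except with probability $(|V|+1)^{-u}$, the removed set $F$ has fewer than $K$ elements for every $U$.

For $v\in U\setminus F$, there is then a vector $g$ with $\|g\|\le4u$ and $g^\top H_v=1$ that is orthogonal to the other columns in $U\setminus F$. Therefore

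$$z_v=g^\top\sigma-\sum_{v'\in F}(g^\top H_{v'})z_{v'}+g^\top(Hz-\sigma)-\sum_{v'\notin U}(g^\top H_{v'})z_{v'},$$

which has the form (5). For $v\notin U$, take $\phi_v=0$. □

**Vetoes.** Let $\mathcal P_0$ be a system. Give each variable a set $B_v\subseteq[n]$ of clients that veto it. For $\mathcal S\subseteq[n]$, put

$$\mathcal P_{\mathcal S}=\mathcal P_0\cup\{z_v:\ B_v\cap\mathcal S\ne\emptyset\}.$$

**Lemma 3.** *Suppose that*

- *(R1) $\mathcal P_0$ has a solution, and every solution $z$ satisfies $\big|\bigcup_{v:z_v=1}B_v\big|\le q$;*
- *(R2) $\mathcal P_{\mathcal S}$ is $K$-determined for every group $\mathcal S$.*

*Then in randomized time $\Gamma^{O(1)}$ one can construct $\Gamma^{O(1)}$ data sets, each with $n$ clients, with the following property. With probability at least $1/2$, one of them is an $(a,b)$-instance of size $M=\Gamma^{O(1)}$ whose model is $x^*=(G(z))_{G\in\mathcal G}$ for a solution $z$ of $\mathcal P_0$.*

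*Proof.* Draw independent uniform weights $\rho_v\in\{1,\dots,2|\Omega|\}$. The isolation lemma [22] states that any fixed nonempty family of subsets of $\Omega$ has a unique member of minimum weight with probability at least $1/2$.

For each integer $0\le\tau\le2|\Omega|^2$, form a data set as follows. Add the equation $\sum_v\rho_vz_v=\tau$ to $\mathcal P_0$. Give client $i$ the data $A(\mathcal P_{\{i\}})$ and $y(\mathcal P_{\{i\}})$, padded with zero rows to a common length $J$. The added equation preserves (R2), with $\Gamma$ enlarged polynomially.

With probability at least $1/2$, some $\tau$ leaves exactly one solution $z$. By (R1), the vector $x^*=(G(z))_G$ fits the data of at least $n-q$ clients exactly.

For any group $\mathcal S$, the system $\mathcal P_{\mathcal S}$ has at most one solution, and every row of $A(\mathcal P_{\mathcal S})$ is held by a member of $\mathcal S$. Lemma 1 gives $\nabla^2f_{\mathcal S}\succeq\Gamma^{-O(1)}I/(kJ)$. The smoothness bound follows from the bounds on the entries and dimensions. □

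In both reductions below, we run the supposed learner on every data set and stop it when it exceeds its time bound. We round each output, read off a truth assignment, and check it against the formula. An unsatisfiable formula is never accepted. It therefore suffices to establish (R1) and (R2) with constant probability for satisfiable formulas.

## Appendix III: Proof of Theorem 2

**Construction.** Take a 3-SAT formula on $m$ variables, with $m$ large. Fix an even integer $g\ge6/(ab)$, and set

$$n=m^2,\qquad u=gm/2,\qquad R=m,\qquad K=6g,\qquad w=3.$$

There is one level. It contains the $m$ variables of the formula, together with *checksum* variables $z_{j,c}$ for $j\in[m]$ and $c\in\{0,\dots,2m^2\}^g$. Thus $|\Omega|+1\le m^{3g}$.

Let $H_0$ be a uniformly random matrix in $\{0,\dots,m-1\}^{gm\times\Omega}$, with its rows split into $m$ slices of $g$ rows. The system $\mathcal P_0$ consists of the clauses, written as cubic equations, and

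$$\sum_cz_{j,c}=1,\qquad (H_0z)_{\text{slice }j}=\sum_cc\,z_{j,c},\qquad j\in[m]. \tag{10}$$

Each $B_v$ consists of $\lfloor q/(2m)\rfloor$ independent uniform draws from $[n]$.

**Verifying (R1).** A solution has at most $2m$ ones, so at most $q$ clients veto it. It remains to show that a solution exists.

Fix a satisfying assignment of the formula. For $\mathbf c=(c_1,\dots,c_m)$, extend it by setting exactly the checksum variables $z_{j,c_j}$ to one, and let $\Sigma(\mathbf c)=H_0z$. Let $X$ count the $\mathbf c$ with $\Sigma(\mathbf c)=\mathbf c$. The law of $\Sigma(\mathbf c)$ does not depend on $\mathbf c$ and is supported on the range of $\mathbf c$. Hence $\mathbb EX=1$.

The joint law of $(\Sigma(\mathbf c),\Sigma(\mathbf c'))$ depends only on the set $D=\{j:c_j=c'_j\}$. Fix $D\ne[m]$, and let $(\Sigma,\Sigma')$ have this law. The pairs with agreement set $D$ contribute to $\mathbb EX^2$ exactly the probability that $\Sigma$ and $\Sigma'$ have agreement set $D$. Since $\Sigma$ contains an independent uniform column that $\Sigma'$ lacks, this probability is at most $m^{-g|D|}\le m^{-|D|}$. Therefore

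$$\mathbb EX^2\le1+(1+1/m)^m\le4,\qquad \Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac14.$$

**Verifying (R2).** A variable escapes the vetoes of a fixed group with probability

$$(1-k/n)^{\lfloor q/(2m)\rfloor}\le e^{-abn/(3m)}.$$

The probability that some group lets $u$ variables escape is at most

$$2^n|\Omega|^ue^{-abgn/6}\le e^{n\ln2+O(m\log m)-n}=o(1).$$

The second family of equations in (10) has the form $Hz=0$, with $H$ as in Lemma 2. Taking $U$ to be the escaping variables proves (R2) with probability $1-o(1)$, for $\Gamma=m^{O(1)}$.

By Lemma 3, a polynomial-time learner would place 3-SAT in RP.

**One sample per client.** Start from the construction for $(a,b/3)$. Draw $N'=J^2$ independent uniform vectors $g_1,\dots,g_{N'}\in\{1,\dots,R'\}^J$, where $R'=\lceil2^{6/b}\rceil$. Replace client $i$ by $N'$ clients, the $j$-th of which holds the single equation $g_j^\top A_ix=g_j^\top y_i$. The corrupted fraction is still at most $a$.

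A fixed unit vector $\xi\in\mathbb R^J$ has a coordinate of magnitude at least $J^{-1/2}$. So $|g_j^\top\xi|<1/(2\sqrt J)$ has probability at most $1/R'$. This happens for at least $bN'/3$ indices with probability at most $2^{N'}R'^{-bN'/3}\le2^{-N'}$.

Take a union bound over a $1/(4R'J)$-net of the sphere, of size at most $(12R'J)^J$, and use $\|g_j\|\le R'\sqrt J$. With probability $1-o(1)$, every set of at least $bN'/3$ indices then contains, for every $\xi$, an index with

$$|g_j^\top\xi|\ge\|\xi\|/(4\sqrt J). \tag{11}$$

Any $\lfloor bnN'\rfloor$ new clients include at least $bN'/3$ copies of each of at least $bn/3$ old clients. Applying (11) to $\xi=A_ix$ for these old clients shows that group strong convexity is preserved up to a polynomial factor. □

## Appendix IV: Proof of Theorem 3

Write $E=E(a,b)$. Suppose that a learner runs in time $e^{(E-\epsilon)n}M^{O(1)}$, where without loss of generality $\epsilon<E$. We reduce $w$-SAT on $m$ variables, for any $w\ge3$, to instances with $n$ close to $m\ln2/E$. The levels let us track the clients that remain regular after each part of the assignment, which mirrors the product in (2).

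**Parameters.** For $\eta\in(0,1)$ and integers $I,\ell\ge1$, put $a'=(1-\eta)a$ and

$$\theta_s=(1-a')^{(s-1)/I},\qquad p=1-(1-a')^{1/(I\ell)},\qquad \psi_s=\theta_s\ln\frac{\theta_s}{\theta_s-b}.$$

Then $b\le\psi_s\le\Psi:=\ln\frac{1-a}{1-a-b}$ and $\ell p\,\theta_s\ge\theta_s-\theta_{s+1}$. Comparing a Riemann sum with (3), we can fix $\eta$ and $I$ so that, for every $\ell$,

$$(1-\eta)\sum_{s=1}^I\ell p\,\psi_s\ge(1-\eta)\sum_{s=1}^I(\theta_s-\theta_{s+1})\ln\frac{\theta_s}{\theta_s-b}>E-\frac\epsilon4. \tag{12}$$

Next fix an integer $K\ge96I\Psi/(\eta b\epsilon)$. The constant $\ell$ will be chosen last, and asymptotic notation refers to $m\to\infty$. Set

$$n=\Big\lceil\frac{m\ln2}{E-\epsilon/4}\Big\rceil,\qquad u=\Big\lceil\frac2{\eta pb}\Big\rceil,\qquad R=\big\lceil e^{2np\Psi/K}\big\rceil.$$

**Construction.** Split the variables of the formula into blocks $(s,j)\in[I]\times[\ell]$, where block $(s,j)$ has $\lfloor(1-\eta)np\psi_s/\ln2\rfloor$ bits. By (12) there is enough room for large $m$, and spare bits are dummies.

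*Data level $s$* has one variable $z_v$ for each value of each block $(s,j)$. For every block we require its variables to sum to one. Each bit of the formula is then a sum of variables, so each clause becomes an equation of degree at most $w$. We include these equations. Each client vetoes each data variable independently with probability $p$.

*Counter level $s$*, for $s=1,\dots,I+1$, has variables $\pi_{s,i,c}$ for $i\in[n]$ and $0\le c\le I\ell$. Nobody vetoes them. The $2I+1$ levels are ordered as counter 1, data 1, counter 2, …, data $I$, counter $I+1$.

Let $\nu_{s,i}$ be the sum of the variables $z_v$ in data levels before $s$ with $i\in B_v$. We impose

$$\sum_c\pi_{s,i,c}=1,\qquad \pi_{s,i,c}\,(\nu_{s,i}-c)=0. \tag{13}$$

Thus $Y_s=\{i:\pi_{s,i,0}=1\}$ is the set of clients that veto none of the values chosen before data level $s$.

Finally, let $z^{(s)}$ be the vector of variables in data level $s$. Let $H_s$ have $2u$ rows and independent uniform entries in $\{0,\dots,R-1\}$. We impose

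$$\sum_i\pi_{s,i,0}=n_s,\qquad z_v\Big(\sum_{i\in B_v}\pi_{s,i,0}-n_{sj}\Big)=0\ \ \text{for }v\text{ in block }(s,j),\qquad H_sz^{(s)}=\sigma_s. \tag{14}$$

The reduction tries all integer choices with

$$|n_s-\theta_sn|\le n^{2/3},\qquad |n_{sj}-p\theta_sn|\le n^{2/3},\qquad \sigma_s\in\{0,\dots,\ell R\}^{2u}. \tag{15}$$

Each choice defines a system $\mathcal P_0$.

**Verifying (R1).** Fix a satisfying assignment. Independently across clients, a client belongs to $Y_s$ with probability $(1-p)^{(s-1)\ell}=\theta_s$. For the value $v$ chosen in block $(s,j)$, it belongs to $Y_s\cap B_v$ with probability $p\theta_s$.

By Hoeffding's inequality, with probability $1-o(1)$ some choice in (15) makes this assignment extend to a solution. Moreover, every solution is vetoed by exactly $n-n_{I+1}\le a'n+n^{2/3}\le q$ clients.

**Verifying (R2).** Fix a group $\mathcal S$, a level, and an assignment of the earlier levels that satisfies their equations in $\mathcal P_{\mathcal S}$.

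At a counter level, each $\nu_{s,i}$ is a fixed integer in $[0,I\ell]$. The equations (13) are linear at this level and give (5) with $F=\emptyset$.

At data level $s$, the earlier equations force $\mathcal S\subseteq Y_s$ and $|Y_s|=n_s$. A veto or the middle equation of (14) reduces to a nonzero integer multiple of $z_v$, unless

$$B_v\cap\mathcal S=\emptyset\qquad\text{and}\qquad |B_v\cap Y_s|\ge p\theta_sn-n^{2/3}. \tag{16}$$

We bound the number of such $v$ simultaneously for all pairs of sets $\mathcal S\subseteq Y_s$ of the permitted sizes. Fix such a pair. Given its cardinality, $B_v\cap Y_s$ is a uniform subset of $Y_s$. Hence (16) has probability at most

$$\big(1-k/|Y_s|\big)^{p\theta_sn-n^{2/3}}=e^{-np\psi_s+o(n)}.$$

These events are independent over $v$, and the level has at most $\ell e^{(1-\eta)np\psi_s}$ variables. So $u$ of the events occur with probability at most

$$e^{-u\eta np\psi_s+o(n)}\le e^{-2n+o(n)}.$$

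There are at most $3^n$ pairs and $I$ data levels, and $\ln3<2$. With probability $1-o(1)$, fewer than $u$ variables satisfy (16) in every case.

Since $R^K\ge e^{2np\Psi}$, Lemma 2 applies to each $H_s$ for large $n$. This proves (R2), with probability $1-o(1)$, for all choices in (15) at once. We may take $\Gamma=e^{O(wnp\Psi)}$ with an absolute implied constant.

**Running time.** Since $up\le3/(\eta b)$, the number of choices in (15) is at most

$$e^{o(n)}(\ell R+1)^{2uI}\le\exp\Big(\frac{12I\Psi}{\eta bK}\,n+o(n)\Big)\le e^{\epsilon n/8+o(n)}.$$

For each choice, constructing the data sets of Lemma 3, running the learner and checking its outputs takes time $e^{(E-\epsilon)n}\Gamma^{O(1)}$. The exponent of $\Gamma$ depends on $I$, $K$, $w$ and the learner, but not on $\ell$. Since $p\to0$ as $\ell\to\infty$, we can fix $\ell$ so that this power of $\Gamma$ is at most $e^{\epsilon n/8}$.

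The total time is therefore at most

$$e^{(E-3\epsilon/4)n+o(n)}=2^{\beta m+o(m)},\qquad \beta=\frac{E-3\epsilon/4}{E-\epsilon/4}<1.$$

A satisfiable formula is accepted with probability at least $1/3-o(1)$, which a constant number of repetitions raises above $2/3$. Because $\beta$ does not depend on $w$, this contradicts Assumption 3. □
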